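# A SHORT PROOF OF CHANEY'S SUFFICIENCY THEOREM FOR NONSMOOTH PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A short proof is given of Chaney's general second-order sufficiency theorem for minimizing a locally Lipschitzian function over a closed subset of $R^n$. It rests on a penalized minimization in two variables, a length and a displacement of direction, whose two first-order conditions give the result directly. The proof also shows that the second-order hypothesis is needed only in the critical directions themselves.

*Key words and phrases.* Generalized gradients, second-order conditions, quadratic growth.

## 1. Introduction.

Throughout, $f$ is a real-valued locally Lipschitzian function on an open set $W\subseteq R^n$, the set $S\subseteq R^n$ is closed, and $x^*$ is a feasible point of the problem

$$\text{P:}\qquad \text{minimize } f(x)\ \text{ subject to } x\in S\cap W.$$

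Chaney [**2**, Theorem 2.5], extending his work in [**1**], gave conditions under which $x^*$ solves P locally, with a quadratic lower bound for $f$. His theorem lets the user choose an auxiliary function $g$ and, for each critical direction $d^*$, a closed convex cone $C(d^*)$ containing $d^*$. We shall prove the theorem with both choices left free. It is restated as Theorem 2.5 below.

The proof in [**2**] starts from points $z_k$ which violate the conclusion. Lebourg's mean value theorem [**9**] shows that their limiting direction $d^*$ is critical. The cone $C(d^*)$ is then deformed by invertible linear maps so as to contain $z_k-x^*$, and an auxiliary function is minimized over the intersection of each deformed cone with a ball. The resulting normal vectors are decomposed, their components are shown to converge, and the limiting direction and normal are carried back to $C(d^*)$.

We retain Chaney's plan of arguing by contradiction from first-order conditions for auxiliary problems, but we use different problems. With $x^*=0$ and $e_k=z_k/|z_k|$, we consider the points $t(e_k+c)$, where $c$ lies in the undeformed cone, and we add the penalty $t|c|^2$. Variation of $t$ gives the second-order inequality which we need and, under the first-order hypothesis, forces $c$ to tend to $0$. Variation of $c$ then puts the limiting generalized gradient in the dual cone. No deformations, normal cone calculus or multipliers occur. The same argument with the cone $\{0\}$ replaces Lebourg's theorem.

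Related sufficient conditions were obtained later by Chaney [**3**] and by Huang and Ng [**8**]. Studniarski [**13**] gave a simple derivation of conditions similar to Chaney's from Lebourg's theorem alone. A mean value theorem on the segment from $x^*$ to $z_k$, however, controls only the component of a generalized gradient along that segment. This suffices for Theorem 2.5 when the cones are rays, and Example 2.6 shows what is lost by that restriction. We know of no earlier proof for arbitrary cones other than the one in [**2**].

Two of our devices are borrowed. Minimization over the segments joining a point to a convex set is familiar from the multidirectional mean value inequality of Clarke and Ledyaev (see [**6**] and [**7**, Chapter 3]), although we do not use that inequality. Localizing minimizers by a quadratic penalty is classical (see, e.g., McShane [**10**]).

We write $B(x,\delta)$ for the closed Euclidean ball with center $x$ and radius $\delta$. The contingent cone $K(S,x^*)$ is the set of limits of sequences $(x_k-x^*)/t_k$, where $x_k\in S$, $x_k\to x^*$ and $t_k>0$. All cones contain $0$. The dual of a closed convex cone $C$ is

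$$C^+=\{w\in R^n : w\cdot c\geqslant 0 \text{ for all } c\in C\}.$$

In [**2**], this set is written $-N(C+x^*,x^*)$.

## 2. The main theorem and its proof.

**2.1 Remark.** Let $F$ be locally Lipschitzian on $W$, and let $\partial F(x)$ be its Clarke subdifferential at $x\in W$. We take three standard facts as known. For the first two, see [**4**] or [**5**, Proposition 2.1.2]. The third is the minimax theorem [**12**, §37].

(a) The set $\partial F(x)$ is nonempty, compact and convex. Its members are bounded in norm by any Lipschitz constant for $F$ near $x$.

(b) For each $u\in R^n$,

$$\limsup_{x'\to x,\ s\downarrow0}\frac{F(x'+su)-F(x')}{s}=\max\{w\cdot u: w\in\partial F(x)\}.$$

(c) If $\ell(w,y)$ is affine in each variable, and $w$ and $y$ range over nonempty compact convex subsets of Euclidean spaces, then $\max_w\min_y\ell=\min_y\max_w\ell$.

**2.2 Definitions** (from [**2**]). Let $d$ be a unit vector. We say that $x_k\to x^*$ *in direction* $d$ if $x_k\neq x^*$, $x_k\to x^*$ and $(x_k-x^*)/|x_k-x^*|\to d$. The set $\partial_dF(x^*)$ consists of all limits of sequences $w_k\in\partial F(x_k)$ with $x_k\to x^*$ in direction $d$.

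We call the unit vector $d^*$ *critical* if $d^*\in K(S,x^*)$ and $v\cdot d^*\leqslant0$ for some $v\in\partial_{d^*}f(x^*)$. In the notation of [**2**], these are exactly the unit vectors of $K(S,x^*)\cap L(f,x^*)$.

The first lemma is the usual first-order necessary condition, written with a smooth change of variables. We prove it for completeness.

**2.3 Lemma.** *Let $F$ be locally Lipschitzian on $W$ and let $D\subseteq R^p$ be compact and convex. Let $\Phi:R^p\to R^n$ and $q:R^p\to R$ be differentiable, with $\Phi(D)\subseteq W$. If $\bar y$ minimizes $F\circ\Phi+q$ over $D$, then some $w\in\partial F(\Phi(\bar y))$ satisfies*

$$w\cdot\Phi'(\bar y)(y-\bar y)+q'(\bar y)(y-\bar y)\geqslant0\qquad\text{for all } y\in D.$$

PROOF. Call the left side $\ell(w,y)$. Fix $y\in D$ and compare $\bar y$ with $\bar y+s(y-\bar y)$. Since $F$ is locally Lipschitzian, we have, as $s\downarrow0$,

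$$0\leqslant F\big(\Phi(\bar y)+s\Phi'(\bar y)(y-\bar y)\big)-F(\Phi(\bar y))+s\,q'(\bar y)(y-\bar y)+o(s).$$

By 2.1(b), the maximum of $\ell(w,y)$ over $w\in\partial F(\Phi(\bar y))$ is nonnegative. Now apply 2.1(c). ∎

**2.4 Lemma.** *Let $F$ be locally Lipschitzian on $W$, let $m$ be real, and let $C$ be a closed convex cone. Assume that $z_k\in W$, that $z_k\to x^*$ in direction $d^*$, and that $F(z_k)\leqslant F(x^*)+(m/2)|z_k-x^*|^2$ for all $k$.*

*Then there are a unit vector $d$ which is a positive multiple of a point of $d^*+C$, points $x_k\to x^*$ in direction $d$, and vectors $w_k\in\partial F(x_k)$ converging to some $w$, such that*

$$w_k\cdot(x_k-x^*)\leqslant m|x_k-x^*|^2\qquad\text{for all }k\tag{1}$$

*and one of the following holds:*

(A) $w\cdot d<0$;

(B) $d=d^*$ *and* $w\in C^+$.

PROOF. Take $x^*=0$. Put $e_k=z_k/|z_k|$ and $Q=C\cap B(0,1/2)$, and discard finitely many terms so that $B(0,2|z_k|)\subseteq W$. Let $(t_k,c_k)$ minimize

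$$\psi_k(t,c)=F\big(t(e_k+c)\big)-(m/2)\,t^2|e_k+c|^2+t|c|^2$$

over the compact convex set $[0,|z_k|]\times Q$. Since $\psi_k(|z_k|,0)\leqslant F(0)=\psi_k(0,c)$ for every $c$, we can choose the minimizer with $t_k>0$. Put $x_k=t_k(e_k+c_k)$, so that $0<|x_k|\leqslant 2|z_k|$.

Let $w_k\in\partial F(x_k)$ be given by Lemma 2.3, with $\Phi(t,c)=t(e_k+c)$. Testing its inequality at $(0,c_k)$ and at $(t_k,c)$, and dividing by $t_k$, we get

$$(w_k-mx_k)\cdot(e_k+c_k)\leqslant-|c_k|^2,\tag{2}$$

$$(w_k-mx_k+2c_k)\cdot(c-c_k)\geqslant0\qquad\text{for all }c\in Q.\tag{3}$$

Multiplying (2) by $t_k$ gives (1). By 2.1(a), we may pass to a subsequence along which $w_k\to w$ and $c_k\to\bar c\in Q$. Then $x_k\to0$ in direction $d=(d^*+\bar c)/|d^*+\bar c|$.

If $\bar c\neq0$, then (2) gives $w\cdot(d^*+\bar c)\leqslant-|\bar c|^2<0$, so (A) holds. If $\bar c=0$, then $d=d^*$, and (3) gives $w\cdot c\geqslant0$ for all $c\in Q$, hence for all $c\in C$. So (B) holds. ∎

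**2.5 Theorem** (Chaney [**2**, Theorem 2.5]). *Let $g$ be locally Lipschitzian on $W$, with $g\leqslant f$ on $S\cap W$ and $g(x^*)=f(x^*)$, and let $m^*\geqslant0$. Assume that each critical direction $d^*$ lies in a closed convex cone $C(d^*)$ with these two properties:*

(a) *$w\cdot d\geqslant0$ for every unit vector $d\in C(d^*)$ and every $w\in\partial_dg(x^*)$;*

(b) *if $x_k\to x^*$ in a direction $d\in C(d^*)$, and if vectors $w_k\in\partial g(x_k)$ converge to a point of $C(d^*)^+$, then*

$$\limsup\, w_k\cdot(x_k-x^*)/|x_k-x^*|^2>m^*.$$

*Then, for some $\delta>0$,*

$$f(x)\geqslant f(x^*)+(m^*/2)|x-x^*|^2\qquad\text{for all }x\in S\cap B(x^*,\delta).$$

PROOF. Otherwise there are points $z_k\neq x^*$ in $S\cap W$, converging to $x^*$, with

$$g(z_k)\leqslant f(z_k)\leqslant f(x^*)+(m^*/2)|z_k-x^*|^2.\tag{4}$$

Passing to a subsequence, we may assume that $z_k\to x^*$ in a direction $d^*\in K(S,x^*)$. Since $g(x^*)=f(x^*)$, Lemma 2.4 applies with $m=m^*$ to both $f$ and $g$.

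Apply it first to $f$, with $C=\{0\}$. Then $d=d^*$, so $w\in\partial_{d^*}f(x^*)$. Dividing (1) by $|x_k-x^*|$ and taking limits gives $w\cdot d^*\leqslant0$. Thus $d^*$ is critical.

Apply it next to $g$, with $C=C(d^*)$. Then $w\in\partial_dg(x^*)$, and $d\in C(d^*)$ because $d^*+C(d^*)\subseteq C(d^*)$. Alternative (A) contradicts (a). Alternative (B), together with (1), contradicts (b). ∎

**2.6 Example.** The freedom to use cones larger than rays is a substantial part of the theorem. Let $S=W=R^2$, $x^*=(0,0)$ and

$$g(u,v)=f(u,v)=|v-3u^2|+u^2.$$

The generalized gradients at $(u,v)$ are the vectors $(2u-6su,\,s)$. Here $s$ is the sign of $v-3u^2$ off the parabola $v=3u^2$, and $s$ is arbitrary in $[-1,1]$ on it. Hence $w\cdot d=|d_2|$ for $d=(d_1,d_2)$ and $w\in\partial_dg(x^*)$. So (a) holds for any cones, and the critical directions are $(\pm1,0)$.

Choose $C(d^*)=R^2$. Then (b) concerns only sequences with $w_k\to0$. For these, $s_k\to0$, the points $x_k=(u_k,v_k)$ eventually lie on the parabola, and there $w_k\cdot x_k=(2-3s_k)u_k^2$. The quotient in (b) tends to $2$, so the theorem applies for $0\leqslant m^*<2$.

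Now assign to $d^*=(1,0)$ the ray which it generates. The gradients $w_k=(-4/k,1)$ at $x_k=(1/k,4/k^2)$ converge to a point of the dual cone, and $w_k\cdot x_k=0$. So, for this $g$, hypothesis (b) fails for every $m^*\geqslant0$.

## 3. Further results for constrained problems.

The proof above did not use all of the hypotheses. It establishes the following statement.

**3.1 Theorem.** *Let $g$ be locally Lipschitzian on $W$, with $g\leqslant f$ on $S\cap W$ and $g(x^*)=f(x^*)$, and let $m^*\geqslant 0$. To each critical direction $d^*$ assign a closed convex cone $C(d^*)$, which need not contain $d^*$. Assume that:*

(a) *$w\cdot d\geqslant0$ for every unit vector $d$ which is a positive multiple of a point of $d^*+C(d^*)$, and every $w\in\partial_dg(x^*)$;*

(b) *the inequality in* 2.5(b) *holds if $x_k\to x^*$ in direction $d^*$ and vectors $w_k\in\partial g(x_k)$ converge to a point of $C(d^*)^+$.*

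*Then $f(x)>f(x^*)+(m^*/2)|x-x^*|^2$ for all $x\neq x^*$ in $S$ sufficiently near $x^*$.*

PROOF. Failure of the conclusion again gives (4) and, as before, a critical direction $d^*$. Apply Lemma 2.4 to $g$ and $C(d^*)$ with $m=m^*$. Then (A) contradicts (a), while (B) and (1) contradict (b). ∎

**3.2 Remark.** A vector $y$ belongs to the Clarke tangent cone $T(S,x^*)$ if, for all $z_k\to x^*$ in $S$ and $t_k\downarrow0$, there are $y_k\to y$ with $z_k+t_ky_k\in S$. This cone is closed and convex [**11**], and the Clarke normal cone is $N(S,x^*)=-T(S,x^*)^+$. The next result is [**2**, Corollary 2.7] without its assumption of tangential regularity, that is, without assuming $T(S,x^*)=K(S,x^*)$.

**3.3 Corollary.** *Let $g$ and $m^*$ be as in the first sentence of Theorem* 3.1. *Assume that $w\cdot d\geqslant0$ for every unit vector $d\in K(S,x^*)$ and every $w\in\partial_dg(x^*)$. Assume also that the inequality in* 2.5(b) *holds if $x_k\to x^*$ in a direction in $K(S,x^*)$ and vectors $w_k\in\partial g(x_k)$ converge to a point of $-N(S,x^*)$. Then the conclusion of Theorem* 3.1 *holds.*

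PROOF. Take $C(d^*)=T(S,x^*)$ in Theorem 3.1. We need only check that $d^*+y\in K(S,x^*)$ when $d^*$ is critical and $y\in T(S,x^*)$. Choose $z_k\in S$ and $t_k\downarrow0$ with $(z_k-x^*)/t_k\to d^*$, and then $y_k\to y$ with $z_k+t_ky_k\in S$. The quotients $(z_k+t_ky_k-x^*)/t_k$ converge to $d^*+y$. ∎

**3.4 Remark.** For problems with finitely many functional constraints, Chaney also gives a variant of his theorem [**2**, Theorem 3.5]. There $g(x^*)=0$ and $g\leqslant M$ on $S\cap W$, for a certain maximum function $M$, and the lower bound in (b) is $0$. The function $M$ is nonpositive at every feasible $x$ with $f(x)\leqslant f(x^*)+(m^*/2)|x-x^*|^2$. Points $z_k$ violating the conclusion therefore satisfy $g(z_k)\leqslant g(x^*)$. The proof of Theorem 2.5 yields this variant if Lemma 2.4 is applied to $f$ with $m=m^*$ and to $g$ with $m=0$.
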